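# The Price of the Greedy Strategy in Parabolic Target Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parabolic target-following method for Linear Programming may drive its target to zero along any route. The Greedy Strategy used in [7, 10] takes the straight one. We ask how many steps this choice loses, on a given problem, against the best route chosen with full knowledge of that problem.

If the target moves along a segment during each step, the worst possible loss is a factor of order $\sqrt n$. Any trajectory with $N$ steps and primal-dual predictors of degree $p$ can be replaced by a greedy one with $O(\sqrt n\,N(1+\ln p))$ linear steps. This holds for every starting point, with no dependence on the data or on the accuracy. The three methods of [10] attain this bound up to an additive logarithmic term. Conversely, some problems are solved by two non-greedy linear steps, while every greedy trajectory needs $\Omega(\sqrt n)$ steps.

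It follows that no strategy of this kind is strongly polynomial. This obstruction disappears when one scalar control is allowed to move quadratically: for every problem, any two points of the central path are then joined by two parabolic arcs with arbitrarily small proximity measure.

## 1 Introduction

**Motivation.** Most primal-dual Interior-Point Methods stay close to one curve, the central path. The Parabolic Target Space of Nesterov [9] replaces this curve by an $(n+1)$-dimensional family of points. They are the analytic centers of the sets cut from the primal-dual feasible region by the convex constraints
$$
xs\ge v^2,\qquad \langle c,x\rangle-\langle b,y\rangle\le v^{(0)} .
$$
The vector $w=(v^{(0)},v)$ is the *target*, and closeness to its center is controlled by a functional proximity measure $\Psi$. Every strictly feasible pair is the center for some target. Hence, a method can start anywhere, and it is free to choose its route to $w=0$.

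So far, little use has been made of the second freedom. The methods in [7, 10] apply the *Greedy Strategy* $w_{k+1}=(1-\alpha_k)w_k$. The recent scheme [8] admits any direction for the target and recommends the greedy one. In [10], the prediction of the primal-dual variables is raised to the second order, but the target stays on the same line. This suggests the following question.

*On a given problem, how many steps can be saved by moving the target in another way?*

Similar questions have been studied for the central path. Nesterov and Todd [11] proved that the primal-dual central path is geodesic up to the factor $\sqrt2$. This is an optimality property for short steps. The number of long steps is governed by curvature rather than length [12]. Allamigeon, Benchimol, Gaubert and Joswig [1] showed that it can be exponential even in a wide neighborhood, and this was extended to all self-concordant barriers in [3]. On the positive side, the method of [2] is within a factor $O(n^{1.5}\ln n)$ of the best polygon in a wide neighborhood. The method analyzed in [5] is within a constant factor of the best polygon in the Euclidean neighborhood.

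In these long-step results, the competing trajectories must remain near a central path. Our competitors have no such restriction, since already the set $\{\Psi=0\}$ projects onto the whole strictly feasible region. We prove the following.

- If the target moves along a polygon, then the saving is at most a factor $O(\sqrt n)$ for predictors of any fixed degree (Theorem 1). Thus, the exponential lower bound of [1] extends to all such strategies (Corollary 1).
- The methods of [10], without any change, compete with all such strategies (Theorem 2). In their complexity bound, the factor $\sqrt n$ multiplies only the optimal number of steps, and $\ln\frac1\epsilon$ becomes an additive term.
- The factor $\sqrt n$ cannot be improved (Theorem 3).
- If $v^{(0)}$ may be quadratic in the step size, then two arcs always suffice from a central starting point (Theorem 4). This is an existence result, not an algorithm.

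The first result comes from hyperbolic geometry. The target set is a projective model of the hyperbolic space, and its segments are geodesics. It is classical that in this space a polygon must run close to the geodesic joining its ends, except along a bounded length per side (see [4] for the background). We convert this fact into a count of steps by means of a superadditive function of a segment, which we call its *defect*.

**Contents.** Section 2 defines the trajectories to be compared. Section 3 develops the geometry, and Section 4 contains the main bound. We apply it to the methods of [10] in Section 5 and show its sharpness in Section 6. Curved motion of the target is the subject of Section 7.

**Notations.** Products, squares, roots and inequalities of vectors are component-wise. We write $x^{(i)}$ for the components of $x$, $\mathbf 1$ for a vector of ones, and $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms. We put $\nu=n+1$ and $t_+=\max\{t,0\}$. The constants in $O(\cdot)$ are absolute unless we say otherwise.

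## 2 Target-following trajectories

Let $A\in\mathbb R^{m\times n}$ have full row rank. We deal with the pair of problems
$$
\min\{\langle c,x\rangle:\ Ax=b,\ x\ge0\}=\max\{\langle b,y\rangle:\ s+A^Ty=c,\ s\ge 0\}. \tag{2.1}
$$
Our only other assumption is that the set $\mathcal F_0$ of feasible points $u=(x,s,y)$ with $x,s>0$ is nonempty. If $u$ and $u'$ satisfy the linear equations in (2.1), then
$$
\langle s,x\rangle=\langle c,x\rangle-\langle b,y\rangle,\qquad \langle s-s',x-x'\rangle=0. \tag{2.2}
$$

We recall the objects of [9, 10]. The target set is $\mathcal F_p=\{w=(v^{(0)},v):\ v^{(0)}>\|v\|^2\}$. For $z=(u,w)$, put
$$
r^{(0)}(z)=v^{(0)}-\langle s,x\rangle,\qquad r^{(i)}(z)=x^{(i)}s^{(i)}-(v^{(i)})^2\quad(1\le i\le n),\qquad \rho(w)=\frac{v^{(0)}-\|v\|^2}{\nu}.
$$
The mean of these $\nu$ residuals is $\rho(w)$. Let $\mathcal F=\{z:\ u\in\mathcal F_0,\ r(z)>0\}$. Each $w\in\mathcal F_p$ has a unique *center* $z(w)=(u(w),w)\in\mathcal F$, defined by $r(z(w))=\rho(w)\mathbf 1$. The centers with $v=0$ form the central path.

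With $\xi(z)=r(z)/\rho(w)$, the functional proximity measure is
$$
\Psi(z)=-\sum_{i=0}^n\ln\xi^{(i)}(z)=\sum_{i=0}^n\left[\xi^{(i)}(z)-1-\ln\xi^{(i)}(z)\right]. \tag{2.3}
$$
All terms of the last sum are nonnegative. Therefore,
$$
\Psi(z)\le\Lambda\quad\Longrightarrow\quad e^{-1-\Lambda}\le\xi^{(i)}(z)\le2(1+\Lambda),\qquad 0\le i\le n. \tag{2.4}
$$

Let us fix an initial target $w_0=(v_0^{(0)},v_0)\in\mathcal F_p$.

**Definition 1.** An *arc* of degree $p\ge1$ and level $\Lambda>0$ is a polynomial curve $z(\alpha)\in\mathcal F$, $0\le\alpha\le1$, of degree at most $p$, on which $\Psi\le\Lambda$. A *trajectory* is a finite chain of arcs starting at $z(w_0)$. It is *polygonal* if on each arc the target is an affine function of $\alpha$. A polygonal trajectory is *greedy* if all its targets belong to $(0,w_0]$.

Denote by $N_\epsilon(p,\Lambda)$ the least number of arcs in a polygonal trajectory of degree $p$ and level $\Lambda$ that ends with $v^{(0)}\le\epsilon$. Denote by $G_\epsilon(p,\Lambda)$ the same minimum over greedy trajectories.

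As in [1, 2], the whole arc must lie in the neighborhood, and the cost of finding it is ignored. A corrector step is an arc with constant target. When their line search stops at the first crossing of the prescribed level, the methods of [10] generate greedy trajectories of degree one or two.

## 3 Hyperbolic geometry of the centers

We use the following standard fact [4, Chapters I.2 and I.6]. Let $[\cdot,\cdot]$ be a symmetric bilinear form of signature $(1,k)$, and consider one of the two convex cones on which $[a,a]>0$. Then
$$
\cosh d(a,a')=\frac{[a,a']}{\sqrt{[a,a]\,[a',a']}} \tag{3.1}
$$
defines a metric on the rays of this cone, and $d$ is additive along line segments.

We apply this in two situations. For targets, take
$$
[w,w']=\tfrac12\big(v^{(0)}+v'^{(0)}\big)-\langle v,v'\rangle,\qquad [w,w]=\nu\rho(w).
$$
This is a form of signature $(1,n+1)$ in the vectors $(1,w)$. For positive definite $2\times2$ matrices, take the bilinear form with $[M,M]=\det M$. Since $2[M,M']=\det M\cdot{\rm tr}(M^{-1}M')$,
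$$
\text{the eigenvalues of } M^{-1}M' \text{ are }\ \sqrt{\det M'/\det M}\;e^{\pm d(M,M')}. \tag{3.2}
$$

The residuals are the determinants of the matrices
$$
M_0(z)=\begin{pmatrix}r^{(0)}(z)&0\\0&1\end{pmatrix},\qquad M_i(z)=\begin{pmatrix}x^{(i)}&v^{(i)}\\ v^{(i)}&s^{(i)}\end{pmatrix},\quad 1\le i\le n
$$
(for $i\ge1$, compare [8, Example 4]). They are positive definite on $\mathcal F$ and, by (2.2), affine in $z$. Put
$$
\bar M_i(w)=M_i(z(w)),\qquad d_i(w,w')=d(\bar M_i(w),\bar M_i(w')),\qquad \delta_i(z)=d(M_i(z),\bar M_i(w)).
$$
In Sections 3–5, sums in $i$ run from $0$ to $n$.

**Lemma 1.** *For all $z=(u,w)$ and $z'=(u',w')$ in $\mathcal F$,*
$$
\sum_i[M_i(z),M_i(z')]=[w,w']. \tag{3.3}
$$
*Consequently,*
$$
\frac1\nu\sum_i\cosh d_i(w,w')=\cosh d(w,w'), \tag{3.4}
$$
$$
\sum_i\ln\cosh\delta_i(z)\le\tfrac12\Psi(z). \tag{3.5}
$$

**Proof:** The left-hand side of (3.3) equals
$$
[w,w']+\tfrac12\big(\langle s,x'\rangle+\langle s',x\rangle-\langle s,x\rangle-\langle s',x'\rangle\big),
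$$
and the last bracket vanishes by (2.2). For two centers, (3.3) becomes (3.4). For $z'=z(w)$, it reads $\sum_i\sqrt{\xi^{(i)}(z)}\cosh\delta_i(z)=\nu$. Hence, the product of these $\nu$ terms is at most one, which is (3.5). $\Box$

For a segment $I=[w;w']\subset\mathcal F_p$, let $|I|=d(w,w')$. Define its *defect* by
$$
D(I)=\sum_i\big(d(w,w')-d_i(w,w')\big).
$$

**Lemma 2.**

*a) $0\le D(I)\le\nu|I|$. If $I$ is split into segments $I_1$ and $I_2$, then $D(I)\ge D(I_1)+D(I_2)$.*

*b) Moving one end of $I$ by a distance $t$, in any direction, changes $D(I)$ by at most $2\nu t$.*

*c) On the chord joining $z(w)$ and $z(w')$, we have $\Psi\le\min\{1,|I|\}\,D(I)$.*

**Proof:** By (3.4) and Jensen's inequality, $\sum_i d_i\le\nu d$ for any two targets. Items a) and b) follow from this inequality, the triangle inequality, and the additivity of $d$ along $I$.

For the point $(1-\alpha)z(w)+\alpha z(w')$, let $a=(1-\alpha)\sqrt{\rho(w)}$, $a'=\alpha\sqrt{\rho(w')}$, and
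$$
f(t)=\ln(a^2+a'^2+2aa'\cosh t)=\ln(a+a'e^t)+\ln(a+a'e^{-t}).
$$
At this point, $\ln r^{(i)}=f(d_i)$ and $\ln\rho=f(d)$, where $d=|I|$. Since $f$ is convex,
$$
\Psi=\sum_i\big(f(d)-f(d_i)\big)\le f'(d)D(I)\le\frac{\sinh d}{1+\cosh d}\,D(I)\le\min\{1,d\}\,D(I).\qquad\Box
$$

For $\eta\in(0,1]$, call a segment *$\eta$-short* if $\min\{1,|I|\}D(I)\le\eta$. By Lemma 2c), it can be passed in one linear step of level $\eta$. Let $K_\eta(I)$ be the least number of $\eta$-short segments in a partition of $I$. Subsegments of a short segment are short. Hence, if $I$ is covered by segments $I_1,\dots,I_k$ of the same line, then $K_\eta(I)\le\sum_lK_\eta(I_l)$.

**Lemma 3.** *For every segment $I\subset\mathcal F_p$,*
$$
K_\eta(I)\le1+\min\Big\{\frac{D(I)}\eta,\ \sqrt{\frac{|I|\,D(I)}{\eta}}\Big\}\le 1+|I|\sqrt{\frac\nu\eta}. \tag{3.6}
$$

**Proof:** As long as the remaining part of $I$ is not short, cut from its beginning a piece $I_l$ with $\min\{1,|I_l|\}D(I_l)=\eta$. Such a piece exists by continuity. After $k$ cuts, Lemma 2a) and the Cauchy–Schwarz inequality give
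$$
k\eta\le D(I),\qquad k\sqrt\eta\le\sum_l\sqrt{|I_l|D(I_l)}\le\sqrt{|I|D(I)}.\qquad\Box
$$

The next statement is a converse of Lemma 2c). Its ends need not be centers.

**Lemma 4.** *Let $\Psi\le L$ on the chord joining two points $z,z'\in\mathcal F$, and let $d(w,w')\ge1$. Then*
$$
D([w;w'])\le45\big(L+\sqrt{\nu L}\big).
$$

**Proof:** Consider first any point with $\Psi\le L$. The numbers $\xi^{(i)}-1$ sum to zero, and $t-1-\ln t\ge\frac12(1-t)_+^2$. Therefore,
$$
\sum_i|\ln\xi^{(i)}|\le L+2\sum_i(\xi^{(i)}-1)_+=L+2\sum_i(1-\xi^{(i)})_+\le L+2\sqrt{2\nu L}. \tag{3.7}
$$
If $t=\ln\cosh\delta$, then $\delta=t+\ln(1+\sqrt{1-e^{-2t}})\le t+\sqrt{2t}$. So, (3.5) yields
$$
\sum_i\delta_i\le\tfrac12L+\sqrt{\nu L}. \tag{3.8}
$$

Now let $d=d(w,w')$ and $\tilde d_i=d(M_i(z),M_i(z'))$. Take the point $z''=(1-\alpha)z+\alpha z'$ with $(1-\alpha)^2\rho(w)=\alpha^2\rho(w')$. Writing $\xi,\xi',\xi''$ for the $i$th normalized residuals of these three points, we have
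$$
\xi''(2+2\cosh d)=\xi+\xi'+2\sqrt{\xi\xi'}\cosh\tilde d_i\le\max\{\xi,\xi'\}\,(2+2\cosh\tilde d_i).
$$
Hence, the function $f(t)=\ln\frac{1+\cosh t}2$ satisfies
$$
f(d)-f(\tilde d_i)\le\ell_i:=|\ln\xi|+|\ln\xi'|+|\ln\xi''|.
$$
It is convex, $f(0)=0$, and $f(1)>\frac15$. For $0\le t\le d$, this gives $f(d)-f(t)\ge\frac{d-t}{d}f(d)\ge\frac15(d-t)$. Thus, $d-\tilde d_i\le5\ell_i$ for all $i$. By the triangle inequality,
$$
D([w;w'])\le\sum_i\big(5\ell_i+\delta_i(z)+\delta_i(z')\big)\overset{(3.7),(3.8)}{\le}16L+(30\sqrt2+2)\sqrt{\nu L}.\qquad\Box
$$

## 4 Greedy Strategy against an arbitrary one

Let us fix the degree $p$ and the level $\Lambda$ of the competitor, and put
$$
T=4(1+\Lambda+\ln p),\qquad E=\Lambda+\sqrt{\nu\Lambda}\le T\sqrt\nu .
$$
We show first that an arc has a small defect far from its middle point.

**Lemma 5.** *Let $z(\alpha)$ be an arc of degree $p$ and level $\Lambda$ with affine target $w(\alpha)$. Let $0<a\le\frac12$, $d(w(0),w(a))\ge1$, and $d(w(a),w(\frac12))\ge t\ge T$. Then*
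$$
D([w(0);w(a)])\le45E+90\,\nu\,e^{(T-t)/2}.
$$

**Proof:** Put $\bar w=w(\frac12)$, $\gamma=e^{-1-\Lambda}$, and
$$
P_i(\alpha)=\bar M_i(\bar w)^{-1/2}M_i(z(\alpha))\bar M_i(\bar w)^{-1/2},\qquad\tau_i=\max_{0\le\alpha\le1}{\rm tr}\,P_i(\alpha).
$$
Let a polynomial $f$ of degree at most $p$ take values in $[0,\tau]$ on $[0,1]$. Markov's inequality, applied to $f-\frac\tau2$ and then to $f'$, gives
$$
|f'|\le p^2\tau,\qquad|f''|\le2p^4\tau\qquad\text{on }[0,1]. \tag{4.1}
$$
By the first bound, $\int_0^1{\rm tr}\,P_i\ge\tau_i/(2p^2)$. By (3.3),
$$
\sum_i{\rm tr}\,P_i(\alpha)=\frac{2[w(\alpha),\bar w]}{\rho(\bar w)}.
$$
This function is affine, positive, and equal to $2\nu$ at $\alpha=\frac12$. Consequently,
$$
\sum_i\tau_i\le4p^2\nu,\qquad[w(a),\bar w]\le2\nu\rho(\bar w). \tag{4.2}
$$
Concavity of $\rho$ gives $\rho(w(a))\ge2a\rho(\bar w)$. By (3.1) and (4.2), we get $\cosh t\le\sqrt{2/a}$, and so $\sqrt a\le2\sqrt2\,e^{-t}$. By (2.4), we also get $\det P_i(a)\ge2a\gamma$.

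Let $\tilde z(\alpha)$, $0\le\alpha\le a$, be the linear interpolation between $z(0)$ and $z(a)$, and let $\tilde P_i(\alpha)$ be the corresponding matrices. The points $\tilde z(\alpha)$ and $z(\alpha)$ have the same target. Applying (4.1) to $\langle P_i(\alpha)h,h\rangle$ with $\|h\|=1$, we obtain
$$
P_i(\alpha)\preceq\tilde P_i(\alpha)+p^4\tau_i\,\alpha a\,{\rm Id}.
$$
On the other hand,
$$
\tilde P_i(\alpha)\succeq\frac\alpha aP_i(a)\succeq\frac\alpha a\cdot\frac{\det P_i(a)}{\tau_i}\,{\rm Id}\succeq\frac{2\gamma\alpha}{\tau_i}\,{\rm Id}.
$$
Thus, $P_i(\alpha)\preceq(1+k_i^2)\tilde P_i(\alpha)$ with $k_i=p^2\tau_i\sqrt{a/(2\gamma)}$. Taking determinants and using $\ln(1+k^2)\le k$, we conclude that
$$
\Psi(\tilde z(\alpha))\le\Lambda+2\sum_ik_i\overset{(4.2)}{\le}\Lambda+16p^4\nu\gamma^{-1/2}e^{-t}\le\Lambda+\nu e^{T-t}.
$$
Now apply Lemma 4 with $L=\Lambda+\nu e^{T-t}$. $\Box$

Next, we need the projection onto the greedy line $\Gamma=\mathcal F_p\cap\mathbb Rw_0$. Put $g=v_0/v_0^{(0)}$, and introduce the affine functions
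$$
\lambda(w)=1-2\langle g,v\rangle+\|g\|^2v^{(0)},\qquad q(w)=v-v^{(0)}g.
$$
Expanding the products, we find
$$
[w,w']=\tfrac12\big(v^{(0)}\lambda(w')+v'^{(0)}\lambda(w)\big)-\langle q(w),q(w')\rangle .
$$
In particular, $v^{(0)}\lambda(w)>\|q(w)\|^2$ on $\mathcal F_p$. In the coordinates
$$
\theta(w)=\frac12\ln\frac{v^{(0)}}{\lambda(w)},\qquad\sigma(w)=\frac{q(w)}{\sqrt{v^{(0)}\lambda(w)}},
$$
formula (3.1) becomes
$$
\cosh d(w,w')=\frac{\cosh(\theta-\theta')-\langle\sigma,\sigma'\rangle}{\sqrt{(1-\|\sigma\|^2)(1-\|\sigma'\|^2)}}. \tag{4.3}
$$
On $\Gamma$, we have $\sigma=0$ and $\lambda=1-\|g\|^2v^{(0)}$. Hence, $\theta$ is an isometry of $\Gamma$ onto $\mathbb R$. Denote by $\pi(w)$ the point of $\Gamma$ with the same value of $\theta$ as $w$. The following classical contraction property is proved here for completeness.

**Lemma 6.** *We have $d(\pi(w),\pi(w'))\le d(w,w')$. If $w\in[w_1;w_2]$ and $\theta(w_1)+t\le\theta(w)\le\theta(w_2)-t$ with $t\ge1$, then $d(w,\pi(w))\le3e^{-t}$.*

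**Proof:** Let $k=1-\|\sigma\|\,\|\sigma'\|$. The denominator in (4.3) is at most $k$, and the numerator is at least $k\cosh(\theta-\theta')$. This proves the first claim.

For the second one, note that $\|q(w_1)\|\le\lambda(w_1)e^{\theta(w_1)}$ and $\|q(w_2)\|\le v_2^{(0)}e^{-\theta(w_2)}$. The function $q$ is affine, and the functions $\lambda$ and $v^{(0)}$ are affine and positive. Therefore,
$$
\|q(w)\|\le\lambda(w)e^{\theta(w)-t}+v^{(0)}e^{-\theta(w)-t}=2e^{-t}\sqrt{v^{(0)}\lambda(w)}.
$$
By (4.3), $\tanh d(w,\pi(w))=\|\sigma(w)\|\le2e^{-t}$. Finally, ${\rm artanh}\,k\le\frac32k$ for $0\le k\le\frac2e$. $\Box$

The Greedy Strategy has to pass the segment $I_\epsilon=[w_\epsilon;w_0]$, where $w_\epsilon=(\epsilon/v_0^{(0)})w_0$. Since $\lambda(w_\epsilon)\le1$,
$$
\theta(w_\epsilon)\ge\tfrac12\ln\epsilon,\qquad|I_\epsilon|\le\frac12\ln\frac{\mu^*(w_0)}\epsilon,\qquad\text{where }\ \mu^*(w)=\frac{(v^{(0)})^2}{v^{(0)}-\|v\|^2}. \tag{4.4}
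$$
The function $\mu^*$ is the measure of progress used in [10]. On $\Gamma$, it coincides with $e^{2\theta}$.

**Theorem 1.** *For every problem (2.1), every $w_0\in\mathcal F_p$, and all $0<\epsilon\le\frac14v_0^{(0)}$, $\eta\in(0,1]$, $p\ge1$ and $\Lambda>0$, we have*
$$
G_\epsilon(1,\eta)\le K_\eta(I_\epsilon)\le\frac C\eta\,\sqrt n\,(1+\Lambda+\ln p)\,N_\epsilon(p,\Lambda), \tag{4.5}
$$
*where $C$ is an absolute constant.*

**Proof:** The first inequality follows from Lemma 2c).

Take a polygonal trajectory with $N=N_\epsilon(p,\Lambda)$ arcs and final target $w_N$. Split each arc at $\alpha=\frac12$, and project the end targets of each half onto $\Gamma$. This gives a chain of $2N$ segments leading from $w_0$ to $\pi(w_N)$.

Since $\|g\|^2<1/v_0^{(0)}$, we have
$$
\lambda(w_N)\ge\Big(1-\|g\|\sqrt{v_N^{(0)}}\Big)^2\ge\tfrac14.
$$
By (4.4), $\theta(w_N)\le\theta(w_\epsilon)+\ln2$. So, the chain covers $I_\epsilon$, except possibly for a piece of length $\ln 2$, whose cost is $O(\sqrt{\nu/\eta})$ by (3.6). Each arc can be traversed in either direction. Hence, it suffices to prove that
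$$
K_\eta(I)=O(T\sqrt\nu/\eta)\qquad\text{for }\ I=[\pi(w(0));\pi(w(\tfrac12))]. \tag{4.6}
$$

Let $I_t$ be obtained from $I$ by removing a piece of length $t$ at each end. Suppose that $t\ge T$ and $|I_t|\ge1$. By continuity, the ends of $I_t$ are the projections of some points $w(a')$ and $w(a)$ with $0\le a'<a\le\frac12$.

By the first part of Lemma 6, $d(w(a'),w(a))\ge1$ and $d(w(a),w(\frac12))\ge t$. Thus, Lemma 5 bounds the defect of $[w(0);w(a)]$, and hence of its part $[w(a');w(a)]$. By the second part of Lemma 6, both ends of this part are within $3e^{-t}$ of their projections. Now Lemma 2b) gives
$$
D(I_t)\le45E+90\nu e^{(T-t)/2}+12\nu e^{-t}\le45E+102\,\nu e^{(T-t)/2}. \tag{4.7}
$$

If $|I|\le2T+2$, then (4.6) follows from (3.6). Otherwise, put $j_*=\lceil2\ln\nu\rceil$ and split $I$ as follows. In each case, the number of short segments is estimated by (3.6).

- The two end pieces of length $T$ cost $O(T\sqrt{\nu/\eta})$.
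- For $j=0,\dots,j_*-1$, as long as $|I_{T+j}|>2$, remove a piece of unit length from each end of $I_{T+j}$. By (4.7) and Lemma 2a), each such piece costs $O\big(1+\sqrt{E/\eta}+e^{-j/4}\sqrt{\nu/\eta}\big)$.
- If the remainder has length at most two, it costs $O(\sqrt{\nu/\eta})$. Otherwise, it is $I_{T+j_*}$. Its defect is at most $45E+102$, and it costs $O((1+E)/\eta)$, whatever its length.

The total is $O\big(\eta^{-1}(T\sqrt\nu+j_*+j_*\sqrt E+E)\big)$. Since $j_*\sqrt E\le j_*^2+E$, $j_*^2=O(\sqrt\nu)$ and $E\le T\sqrt\nu$, this is (4.6). $\Box$

Theorem 1 transfers lower bounds from the central path to all polygonal strategies. We use the following result of [1]. For $k\ge2$, there is a family ${\rm LW}^=_k(t)$ of problems (2.1) with $n=5k-1$ variables and the following property. For every $\vartheta\in(0,1)$ and all sufficiently large $t$, any polygon in the set
$$
\Big\{u\in\mathcal F_0:\ xs\ge\vartheta\,\frac{\langle s,x\rangle}n\mathbf 1\Big\}
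$$
that joins a point with $\langle s,x\rangle\ge nt^2$ to a point with $\langle s,x\rangle\le n$ has at least $2^{k-1}$ sides. We fix such a $t\ge1$ for $\vartheta=\frac1{30}$.

**Corollary 1.** *For the problem ${\rm LW}^=_k(t)$, every initial target with $v_0^{(0)}\ge60nt^2$, every $\epsilon\le n$, and all $p$ and $\Lambda$, we have*
$$
N_\epsilon(p,\Lambda)\ge\frac{2^{(n-4)/5}}{C\sqrt n\,(1+\Lambda+\ln p)}.
$$

**Proof:** Take the greedy trajectory formed by $K_1(I_\epsilon)$ chords, and consider its part with $v^{(0)}\le\frac12v_0^{(0)}$. There, $\|v\|^2\le\frac12v^{(0)}$, so $\rho(w)\ge v^{(0)}/(4n)$. By (2.4),
$$
xs\ge\frac{v^{(0)}}{30n}\mathbf 1\ge\frac{\langle s,x\rangle}{30n}\mathbf 1.
$$
This part starts with $\langle s,x\rangle\ge nt^2$ and ends with $\langle s,x\rangle\le n$. Hence, $K_1(I_\epsilon)\ge2^{k-1}$, and we apply (4.5). $\Box$

## 5 Consequences for predictor-corrector schemes

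The chords in Theorem 1 join exact centers, which a method does not know in advance. In this section, we show that the methods TPTFM, ACPTFM and PTFM2 of [10] are almost as fast.

These methods have a parameter $\hat r\in(0,1)$, denoted by $r$ in [10]. They make a predictor step only at points $z=(u,w)$ satisfying
$$
\|\xi(z)-\mathbf 1\|\le\tfrac12\hat r \tag{5.1}
$$
(see [10, (4.3)]). For $f\in\mathbb R^n$, let $\Delta(f)$ be the solution of the system
$$
s\Delta^x+x\Delta^s=f,\qquad A\Delta^x=0,\qquad\Delta^s+A^T\Delta^y=0.
$$
The predictor curve is $z(\alpha)=z+\alpha h_1+\alpha^2h_2$, where $h_1=(\Delta(f_1),-w)$ and $h_2=(\Delta(f_2),0)$. The right-hand sides are as follows.

| Method | $f_1$ | $f_2$ |
|---|---|---|
| TPTFM | $\big(\frac1\nu\Vert v\Vert^2-\rho(w)\big)\mathbf 1-2v^2$ | $0$ |
| ACPTFM | $\frac1\nu\Vert v\Vert^2\mathbf 1-v^2-xs$ | $0$ |
| PTFM2 | $\frac1\nu\Vert v\Vert^2\mathbf 1-v^2-xs$ | $v^2-\frac1\nu\Vert v\Vert^2\mathbf 1-\Delta^x(f_1)\Delta^s(f_1)$ |

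The step size solves approximately the equation $\Psi(z(\alpha))=\omega_*(\hat r)$, where $\omega_*(t)=-t-\ln(1-t)$. We require only that the search does not stop at a point with $\Psi\le\omega_*(\frac34\hat r)$, unless the accuracy $\epsilon$ has been reached. Recall that $\Psi\le\omega_*(\|\xi-\mathbf 1\|)$ when $\|\xi-\mathbf 1\|<1$.

Fix a point $z$ satisfying (5.1), and put $\rho=\rho(w)$. For a direction $h$ parallel to the affine hull of $\mathcal F$, let $H_i$ be the corresponding increment of $M_i$. Put
$$
\tilde H_i=M_i(z)^{-1/2}H_iM_i(z)^{-1/2},\qquad\|h\|_z^2=\sum_i\|\tilde H_i\|_F^2,\qquad|h|_z=\max_i\|\tilde H_i\|_F.
$$
We have $r(z+h)=r(z)+r'(z)h+B(h,h)$, where
$$
(r'(z)h)^{(i)}=r^{(i)}(z)\,{\rm tr}\,\tilde H_i,\qquad B^{(i)}(h,h')=[H_i,H_i']=r^{(i)}(z)[\tilde H_i,\tilde H_i'].
$$
Since $\frac12\rho\le r^{(i)}(z)\le\frac32\rho$, it follows that
$$
\|r'(z)h\|\le3\rho\|h\|_z,\qquad\|B(h,h')\|\le\rho\,|h|_z\|h'\|_z. \tag{5.2}
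$$

Let $\Pi$ be the orthogonal projector onto $\mathbf 1^\perp\subset\mathbb R^\nu$. If $h$ does not change the target, then $\sum_ir^{(i)}$ is constant along $h$. Hence, $\Pi r'(z)h=r'(z)h$ and $\sum_i\det H_i=0$. Using $\|\tilde H\|_F^2=({\rm tr}\,\tilde H)^2-2\det\tilde H$, we get
$$
\sum_ir^{(i)}(z)\|\tilde H_i\|_F^2=\sum_i\frac{\big((r'(z)h)^{(i)}\big)^2}{r^{(i)}(z)}.
$$
Thus,
$$
\|h\|_z\le\frac2\rho\|\Pi r'(z)h\|\qquad\text{if the target component of }h\text{ is zero.} \tag{5.3}
$$

Finally, a direct substitution shows that $r'(z)h_1$ equals $(\frac1\nu\|v\|^2-\rho)\mathbf 1$ for TPTFM, and $\frac1\nu\|v\|^2\mathbf 1-r(z)$ for the other two methods. For PTFM2, it gives $r'(z)h_2=-B(h_1,h_1)-\frac1\nu\|v\|^2\mathbf 1$. In all three cases,
$$
\|\Pi r'(z)h_1\|\le\rho,\qquad\|\Pi r'(z)h_2\|\le\|\Pi B(h_1,h_1)\|. \tag{5.4}
$$

**Lemma 7.** *There is a constant $\kappa\in(0,1]$, depending only on $\hat r$, with the following property. Let $0<a<1$, and let the segment $I=[(1-a)w;w]$ be $\kappa^2$-short with $|I|\le\kappa$. Then $z(\alpha)\in\mathcal F$ and $\|\xi(z(\alpha))-\mathbf 1\|\le\frac34\hat r$ for all $\alpha\in[0,a]$.*

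**Proof:** The hypotheses pass to subsegments. So, it suffices to prove the inequality for $\alpha=a$. The residuals are then positive along the curve, and $z(\alpha)\in\mathcal F$ by continuity.

Let $w'=(1-a)w$, $\rho'=\rho(w')$, $d=|I|$ and $d_i=d_i(w,w')$. Since $[w,w']=\frac\nu2(\rho+\rho')+\frac12\|v-v'\|^2$, formula (3.1) gives $|\ln(\rho'/\rho)|\le2d$. Since $\lambda(w')\ge\lambda(w)$, we have $a\le-\ln(1-a)\le2d$. Summing the inequalities
$$
\cosh d_i\ge\cosh d+(d_i-d)\sinh d+\tfrac12(d_i-d)^2
$$
and using (3.4), we obtain
$$
\sum_i(d_i-d)^2\le2D(I)\sinh d\le3\kappa^2. \tag{5.5}
$$

Consider the chord $h=z(w')-z(w)$. For it, $B^{(i)}(h,h)=\rho+\rho'-2\sqrt{\rho\rho'}\cosh d_i$. Both of its ends are centers. Hence, by (5.5),
$$
\|\Pi r'(z(w))h\|=\|\Pi B(h,h)\|=O(\kappa\rho). \tag{5.6}
$$
By (5.1) and (3.5), $\sum_i\delta_i(z)^2=O(1)$. By (3.2), the matrices $M_i(z)$ and $\bar M_i(w)$ are then within a constant factor of each other, and $\|z-z(w)\|_z=O(1)$. The eigenvalues of $\bar M_i(w)^{-1}H_i$ are $\sqrt{\rho'/\rho}\,e^{\pm d_i}-1=O(\kappa)$. Therefore, $|h|_z=O(\kappa)$.

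Since $r'(z)h=r'(z(w))h+2B(h,z-z(w))$, inequalities (5.2) and (5.6) give
$$
\|\Pi r'(z)h\|=O(\kappa\rho). \tag{5.7}
$$

The direction $ah_1-h$ does not change the target. By (5.3), (5.4) and (5.7), $\|ah_1-h\|_z=O(\kappa)$. By (5.2) and (5.6), this implies $\|\Pi B(ah_1,ah_1)\|=O(\kappa\rho)$. Using (5.3) and (5.4) again, we get $\|a^2h_2\|_z=O(\kappa)$.

Thus, $z(a)=z+h+h'$ with $\|h'\|_z=O(\kappa)$. In the expansion
$$
\Pi r(z(a))=\Pi r(z)+\Pi r'(z)h+\Pi B(h,h)+\Pi r'(z)h'+\Pi B(2h+h',h'),
$$
every term after the first has norm $O(\kappa\rho)$. Dividing by $\rho'=(1+O(\kappa))\rho$, we get $\|\xi(z(a))-\mathbf 1\|\le\frac12\hat r+O(\kappa)$. This is at most $\frac34\hat r$ for small $\kappa$. $\Box$

Split $I_\epsilon$ into at most $K_{\kappa^2}(I_\epsilon)+|I_\epsilon|/\kappa$ pieces that are $\kappa^2$-short and have length at most $\kappa$. By Lemma 7, a predictor step starting in one of them reaches at least its lower end. Together with (4.4) and (4.5), this proves the next theorem.

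**Theorem 2.** *Let $0<\epsilon\le\frac14v_0^{(0)}$. Each of the methods TPTFM, ACPTFM and PTFM2 reaches $v^{(0)}\le\epsilon$ after*
$$
O\Big(\sqrt n\,\inf_{p,\Lambda}\big\{(1+\Lambda+\ln p)\,N_\epsilon(p,\Lambda)\big\}+\ln\frac{\mu^*(w_0)}\epsilon\Big)
$$
*predictor steps. The constant depends only on $\hat r$.*

No non-degeneracy is assumed here. If we use (3.6) instead of (4.5), the same count recovers the global bound $O\big(\sqrt n\ln\frac{\mu^*(w_0)}\epsilon\big)$ of [7, 10].

## 6 Sharpness of the bound

We now construct problems on which the central path slides along a polygon with about $\sqrt n$ sides, while a non-greedy trajectory keeps all slacks of this polygon constant. Many-sided polygons were used in lower bounds by Todd and Ye [13], and repeated constraints were used for steering the central path in [6]. The new feature is the two-step shortcut.

Let $k\ge1$, $(\beta_1,\beta_2,\beta_3)=(1,-4,3)$, and $t_j=j/k$ for $|j|\le k$. Note that
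$$
\sum_l\beta_l=\sum_l\frac{\beta_l}l=0. \tag{6.1}
$$
In the five variables $\zeta_1,\zeta_2,\zeta_3,\chi,\phi$, we minimize $k^2\sum_ll\,\zeta_l$ subject to nonnegativity of the following slacks.

| Slack | Range | Number of copies |
|---|---|---|
| $\zeta_l$ | $l=1,2,3$ | $(2l-1)k^2$ |
| $f_l=l-(l-1)\zeta_l+\beta_l\chi$ | $l=1,2,3$ | $k^2$ |
| $1-\phi$ | | $k^2$ |
| $g_j=\phi-2t_j\chi+t_j^2$ | $-k\le j\le k$ | $1$ |

The vectors $x$ of slacks fill a five-dimensional affine subspace of $\mathbb R^n$, where $n=13k^2+2k+1$. So, this is a problem of the form (2.1). A vector $s\ge0$ that takes the same value $s[\cdot]$ on all copies of a slack is dual feasible if and only if
$$
\begin{gathered}
(2l-1)s[\zeta_l]-(l-1)s[f_l]=l\quad(l=1,2,3),\\
\sum_js[g_j]=k^2s[1-\phi],\qquad\sum_j2t_js[g_j]=k^2\sum_l\beta_ls[f_l].
\end{gathered} \tag{6.2}
$$

Let $\bar\phi\in(0,1)$ be the root of the equation $\sum_j(\phi+t_j^2)^{-1}=k^2/(1-\phi)$. Define $x_0$ by $\zeta_l=1$, $\chi=0$, $\phi=\bar\phi$. By (6.1) and symmetry in $j$, the vector $s_0=1/x_0$ satisfies (6.2). Hence, $(x_0,s_0)$ is the center for the target $w_0=(\nu,0)$.

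**Theorem 3.** *For these problems and this initial target, we have $N_\epsilon(1,\frac13)\le2$ for every $\epsilon>0$. On the other hand, for all $p$ and $\Lambda$, there is a constant $c(p,\Lambda)>0$ such that*
$$
G_\epsilon(p,\Lambda)\ge c(p,\Lambda)\sqrt n\qquad\text{for all }k\ge1\text{ and }\epsilon\le\tfrac12v_0^{(0)}.
$$

**Proof:** *The shortcut.* Keep $\chi=0$ and $\phi=\bar\phi$, and define two primal-dual points $\hat u$ and $u_*$ as follows.

| Slack | $(\hat x,\hat s)$ | $(x_*,s_*)$ |
|---|---|---|
| $\zeta_l$ | $\big(1-\frac1{2l},\ \frac12+\frac1{2l}\big)$ | $\big(0,\ \frac l{2l-1}\big)$ |
| $f_l$ | $\big(\frac32-\frac1{2l},\ \frac1{2l}\big)$ | $(l,\ 0)$ |
| all others | $\big(x_0,\ \frac12s_0\big)$ | $(x_0,\ 0)$ |

By (6.1) and (6.2), both points are feasible. Moreover,
$$
x_0\hat s+\hat xs_0=\tfrac32\mathbf 1,\qquad x_*\hat s+\hat xs_*=\tfrac12\mathbf 1,\qquad x_*s_*=0,\qquad\hat x\hat s\ge\tfrac29\mathbf 1.
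$$
Put $\hat v=\sqrt{\hat x\hat s-\frac29\mathbf 1}$ and $\hat v^{(0)}=\langle\hat s,\hat x\rangle+\frac29$. Then $\hat z=(\hat u,\hat w)$ is a center with $\rho=\frac29$.

On the chord from $z(w_0)$ to $\hat z$, for $i\ge1$, we have
$$
r^{(i)}=(1-\alpha)^2+\tfrac32\alpha(1-\alpha)+\tfrac29\alpha^2,\qquad r^{(0)}=(1-\alpha)^2+\tfrac{11}9\alpha(1-\alpha)+\tfrac29\alpha^2.
$$
On the chord from $\hat z$ to $(u_*,0)$, we have
$$
r^{(i)}=\tfrac29(1-\alpha)^2+\tfrac12\alpha(1-\alpha),\qquad r^{(0)}=\tfrac29(1-\alpha)^2+\tfrac29\alpha(1-\alpha).
$$
Except at the final point, the ratio $\omega=r^{(0)}/r^{(i)}$ lies in $[\frac49,1]$. Therefore,
$$
\Psi=\nu\ln\Big(1+\frac{\omega-1}\nu\Big)-\ln\omega\le\omega-1-\ln\omega<\tfrac13.
$$
This proves the first claim.

*The central path stays close to the polygon.* At any strictly feasible point, the slacks $g_0$, $g_{\pm k}$ and $1-\phi$ give $0<\phi<1$ and $|\chi|<1$. Let $t_{j_0}$ be a grid point nearest to $\chi$. Since $g_j=\phi-\chi^2+(\chi-t_j)^2$, we have
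$$
g_j\ge g_{j_0}+\frac{i(i-1)}{k^2},\qquad i=|j-j_0|. \tag{6.3}
$$
On the central path, $s=\mu/x$, and (6.2) gives $\sum_j1/g_j=k^2/(1-\phi)>k^2$. For $\tau=k^2g_{j_0}$, it follows that
$$
1<\frac3\tau+2\sum_{i\ge1}\frac1{\tau+i^2}\le\frac3\tau+\frac\pi{\sqrt\tau}.
$$
Thus, along the whole central path,
$$
g_{j_0}<\frac{16}{k^2},\qquad\phi<\chi^2+\frac{16}{k^2}. \tag{6.4}
$$

*The central path moves along the polygon.* We claim that at $\mu=\frac12$ the value $|\chi|$ stays bounded away from zero as $k\to\infty$. Suppose instead that $\chi\to0$ along a subsequence. Then $\phi\to0$ by (6.4). Since $|t_j|\le|\chi|+\frac2k+\frac{(i-1)_+}k$, relations (6.2) and (6.3) imply
$$
\Big|\sum_l\frac{\beta_l}{f_l}\Big|\le\frac2{k^2}\sum_j\frac{|t_j|}{g_j}\le\frac{2(|\chi|+2/k)}{1-\phi}+\frac4k\sum_{i=2}^{2k}\frac1i\ \to\ 0. \tag{6.5}
$$
Clearly, $f_1=1+\chi\to1$. For $l=2,3$, we have $0<f_l<l+\beta_l\chi$ and
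$$
\frac{2l-1}{\zeta_l}-\frac{l-1}{f_l}=2l,\qquad\zeta_l=\frac{l+\beta_l\chi-f_l}{l-1}.
$$
Clearing the denominators, we see that every limit point $f\ge0$ of $f_l$ satisfies $2f^2-2f=l-1$. Hence, $f_l\to\frac12(1+\sqrt{2l-1})$, and
$$
\sum_l\frac{\beta_l}{f_l}\ \to\ 1-4(\sqrt3-1)+\tfrac32(\sqrt5-1)<-0.07.
$$
This contradicts (6.5).

At $\mu=1$, we have $\chi=0$. By continuity, there are $\Omega(k)$ indices $j$ such that $\chi=t_j$ at some $\mu_j\in[\frac12,1]$. At this point of the central path, $g_j<16/k^2$ by (6.4).

*Counting the arcs.* From now on, the constants may depend on $p$ and $\Lambda$. A greedy trajectory has $v=0$, and for each of the above indices it contains a point with $\rho=\mu_j$. By (2.4), (3.2) and (3.5), at this point $M_i(z)\preceq O(1)\bar M_i(w)$. Hence, $g_j=O(k^{-2})$ there. We assign the index $j$ to an arc containing this point.

On one arc, the condition $\frac12\le\rho\le1$ defines an interval of values of $\alpha$. By (2.4), each product $x^{(i)}s^{(i)}$ lies between two positive constants on this interval. For two polynomials of degree at most $p$ on any interval, we have
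$$
\max|x^{(i)}|\cdot\max|s^{(i)}|\le C_p\max|x^{(i)}s^{(i)}|.
$$
Indeed, on $[0,1]$ this follows from compactness of the unit sphere, and the general case follows by an affine change of variable. Consequently,
$$
\frac{\max x^{(i)}}{\min x^{(i)}}\le\frac{\max x^{(i)}\cdot\max s^{(i)}}{\min x^{(i)}s^{(i)}}=O(1).
$$
So, all indices assigned to this arc satisfy $g_j=O(k^{-2})$ at one and the same feasible point. By (6.3), there are only $O(1)$ such indices. Thus, for large $k$ the trajectory has $\Omega(k)=\Omega(\sqrt n)$ arcs. The remaining values of $k$ are covered by decreasing the constant. $\Box$

By Theorems 1 and 3, for every fixed $p\ge1$ and $\Lambda\ge\frac13$, the worst ratio $G_\epsilon(p,\Lambda)/N_\epsilon(p,\Lambda)$ over the problems with at most $n$ variables and over $\epsilon\le\frac14v_0^{(0)}$ is $\Theta(\sqrt n)$.

## 7 Second-order motion of the target

In PTFM2, the primal-dual variables are quadratic in the step size and the target is affine. By Corollary 1, exponentially many arcs of this type may be necessary, however they are chosen. Let us add a quadratic term to the single control $v^{(0)}$.

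**Theorem 4.** *For every problem (2.1) and all $\mu_0,\mu_1,\eta>0$, the centers of the targets $(\nu\mu_0,0)$ and $(\nu\mu_1,0)$ are joined by two arcs of degree two and level $\eta$. On each of these arcs, the vector $v$ is affine in $\alpha$.*

**Proof:** Let $u_l=(x_l,s_l,y_l)$, $l=0,1$, be the two central points, so that $x_ls_l=\mu_l\mathbf 1$. Put $\bar u=(x_0,s_1,y_1)\in\mathcal F_0$ and $\bar v=\sqrt{x_0s_1}$. Define two curves $z_l(\alpha)$, $0\le\alpha\le1$, by
$$
u=(1-\alpha^2)u_l+\alpha^2\bar u,\qquad v=\alpha\bar v,\qquad v^{(0)}=(1-\alpha^2)\nu\mu_l+\alpha^2\|\bar v\|^2.
$$
The vector $x$ is constant on the first curve, and $s$ is constant on the second one. In both cases, $xs=(1-\alpha^2)\mu_l\mathbf 1+\alpha^2\bar v^2$. Hence,
$$
r(z_l(\alpha))=(1-\alpha^2)\mu_l\mathbf 1. \tag{7.1}
$$
Thus, $\Psi=0$ on both curves for $\alpha<1$, and $z_0(1)=z_1(1)$. This common point lies on the boundary of $\mathcal F$, and we need to move it inside.

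Below, the constants depend on $u_0$ and $u_1$, but not on $\alpha$ or on the small parameter $\kappa>0$. Define $\alpha_l\in(0,1)$ by $(1-\alpha_l^2)\mu_l=\kappa$. Then $h=z_0(\alpha_0)-z_1(\alpha_1)=O(\kappa)$. Our first arc is $z_0(\alpha)$, $0\le\alpha\le\alpha_0$. The second one, traversed backwards, is
$$
\tilde z(\alpha)=z_1(\alpha)+\frac\alpha{\alpha_1}h,\qquad0\le\alpha\le\alpha_1.
$$
It satisfies the linear equations and joins $z_1(0)$ to $z_0(\alpha_0)$. For small $\kappa$, its components $x$ and $s$ are positive.

The map $r$ is quadratic. By (7.1), it takes the same value at $z_1(\alpha_1)$ and at $z_1(\alpha_1)+h$. Hence, $r'(z_1(\alpha_1))h=O(\kappa^2)$, and
$$
r'(z_1(\alpha))h=O\big(\kappa^2+\kappa(\alpha_1-\alpha)\big).
$$
For $\alpha\le\alpha_1$, the number $\rho_\alpha=(1-\alpha^2)\mu_1$ is at least $\max\{\kappa,\ \mu_1(\alpha_1-\alpha)\}$. Therefore,
$$
r(\tilde z(\alpha))=\rho_\alpha\big(\mathbf 1+O(\kappa)\big)
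$$
uniformly in $\alpha$. So, for small $\kappa$, this arc lies in $\mathcal F$ and has level $\eta$. $\Box$

From an arbitrary initial target, we can first move to $(v_0^{(0)},0)$. By (3.1) and (3.6), this takes at most
$$
1+\frac12\sqrt{\frac\nu\eta}\,\ln\frac{4v_0^{(0)}}{v_0^{(0)}-\|v_0\|^2}
$$
linear steps. After that, Theorem 4 with $\mu_1=\epsilon/\nu$ finishes in two arcs. The total depends neither on $A$, $b$, $c$ nor on $\epsilon$.

The arcs in Theorem 4 are built from the final point $u_1$, so they do not provide a method. They show that the polygonal motion of the target cannot be dropped from Theorem 1 or Corollary 1. They also show that, for methods with a quadratic target, no argument based only on the shape of the neighborhood can exclude a strongly polynomial number of steps. We do not know whether useful arcs of this kind can be computed at the cost of a few Newton systems.
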